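# Learning Implicit Generative Models with Gradient Penalties: A Sharp Stability Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Huang, Jiao and Liu learn a generative model by taking forward Euler steps of size $s$ along the gradient flow of an $f$-divergence. The density ratio is fitted by least squares with a gradient penalty of weight $\alpha$, and they observe that the penalty stabilizes the iteration. We determine how much penalty is needed, at the population level, for smooth positive densities on the torus of any dimension. First, the target is locally attracting if and only if $sf''(1)\le 2\alpha$. Second, for the usual divergences and every $\alpha>0$, small fixed steps give exponential convergence from any reference density, with no bias. Third, when $s=\theta\alpha\to0$, the iteration approximates the unpenalized gradient flow to first order if $\theta\max r_0f''(r_0)\le2$, where $r_0$ is the initial density ratio. If this inequality fails, then for generic smooth data the iterates are unbounded in every Hölder norm. For the KL divergence both thresholds read $s\le2\alpha$.

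## 1 Introduction

An implicit generative model represents a target distribution as the image of a reference distribution under a learned map. One way to build the map is to move particles repeatedly in the direction that decreases a divergence from the target [11, 14]. For an $f$-divergence this direction is $-f''(r)\nabla r$, where $r$ is the ratio of the current density to the target density. The UnifiGem algorithm of Gao, Huang, Jiao and Liu [10] fits $r$ by least squares and takes a forward Euler step along the fitted field.

The bound on the discretization error in [10, Proposition 2.2] assumes that the velocity is Lipschitz in the current distribution. This fails for $f$-divergences, because the velocity contains a derivative of the density. Xu and Li [24, 25] showed that the problem is real: each Euler step can consume two derivatives, and the scheme can fail for every step size.

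The fitting loss of [10] has one more ingredient, a gradient penalty integrated against the target. It is introduced there to deal with non-overlapping supports, and experiments suggest that it improves the long time behavior of the iteration. It plays no role in the error bounds of that paper.

In this paper, we ask whether this penalty makes the Euler iteration convergent, and how large it must be. We show that it acts as the squared mesh size does in an explicit scheme for the heat equation. The ratio $s/\alpha$ must stay below a threshold, which we find exactly, including the case of equality. Unlike a mesh, the penalty leaves no error in the limit: the Euler maps compose to a smooth diffeomorphism that pushes the reference exactly onto the target. Our assumptions concern only the two densities and $f$. No regularity of the iterates is assumed. All proofs are in the appendix.

## 2 Notation, background and theory

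Let $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. The target $\nu$ has a smooth positive density $p$, and $f\in C^\infty(0,\infty)$ satisfies $f''>0$. Integrals are taken against $\nu$ unless another measure is shown, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$. Let $\mathcal X$ be the set of smooth positive functions $r$ with $\int r=1$, with the $C^\infty$ topology. It is a Baire space. The reference distribution is $\mu=r_0\nu$ with $r_0\in\mathcal X$.

Put $\operatorname{div}_p v=p^{-1}\nabla\cdot(pv)$ and $L=\operatorname{div}_p\nabla$. The operator $-L$ is self-adjoint in $L^2(\nu)$, with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. For $u$ of mean zero, let $\|u\|_\ell=\|(-L)^{\ell/2}u\|$. This norm is equivalent to the Sobolev norm of $H^\ell$. We fix an even integer $\ell_0>m/2+3$.

### 2.1 Gradient flows and penalized density-ratio fitting

In terms of the density ratio, the Wasserstein gradient flow of the $f$-divergence is
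$$\partial_t\rho=\operatorname{div}_p\big(\rho\nabla f'(\rho)\big)=LP(\rho),\qquad P'(z)=zf''(z),\qquad \rho_0=r_0. \tag{1}$$
By classical parabolic theory [15], (1) has a unique smooth solution. It takes values in the range of $r_0$, and its derivatives are bounded uniformly in time. The Poincaré inequality and interpolation then give $\rho_t\to1$ in $C^\infty$.

For a current distribution $r\nu$ and $\alpha>0$, the population form of the fitting loss [10, (20)] is
$$\int R^2-2\int Rr+\alpha\int|\nabla R|^2. \tag{2}$$

**Lemma 2.1.** The minimizer of (2) over $H^1$ is $R=Br$, where $B=(I-\alpha L)^{-1}$. It satisfies $\min r\le R\le\max r$. For $u$ of mean zero,
$$\max\big\{\|Bu\|_\ell,\ \sqrt\alpha\,\|Bu\|_{\ell+1},\ \alpha\|Bu\|_{\ell+2}\big\}\le\|u\|_\ell .$$

The penalized Euler iteration with step size $s>0$ is therefore
$$R_k=Br_k,\qquad T_k=\mathbf I-s\nabla f'(R_k),\qquad r_{k+1}\nu=(T_k)_\#(r_k\nu). \tag{3}$$

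**Definition.** A step is *regular* if $\nabla T_k$ is positive definite everywhere. Then $T_k$ is a diffeomorphism and $r_{k+1}\in\mathcal X$. The iteration *converges* if all steps are regular and $\sum_k\|r_k-1\|_\ell<\infty$ for every $\ell$.

**Proposition 2.1.** If the iteration converges, the maps $X_k=T_{k-1}\circ\cdots\circ T_0$ converge in $C^\infty$ to a diffeomorphism $X_\infty$ with $(X_\infty)_\#\mu=\nu$.

### 2.2 Stability of the target

The formal linearization of (3) at $r=1$ is the operator $\mathsf A=I+sf''(1)LB$, with eigenvalues
$$1-\frac{sf''(1)\lambda_i}{1+\alpha\lambda_i}. \tag{4}$$
This is the $\vartheta$-method for $\partial_tu=f''(1)Lu$, with $\vartheta=\alpha/(sf''(1))$. So the explicit step behaves like backward Euler when $\alpha=sf''(1)$, and like Crank–Nicolson when $2\alpha=sf''(1)$. The principle of linearized stability does not apply directly, because differentiating the step with respect to $r$ loses a derivative. Its prediction is nevertheless correct.

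**Theorem 2.1.** Fix $s,\alpha>0$.

(i) If $sf''(1)\le2\alpha$, the iteration converges for all $r_0$ in a neighborhood of $1$ in $\mathcal X$. If the inequality is strict, the convergence is exponential in every $H^\ell$.

(ii) Suppose $sf''(1)>2\alpha$. Let $\Pi$ be the orthogonal projection onto the finitely many eigenfunctions with $i\ge1$ and $(sf''(1)-2\alpha)\lambda_i\le2$. Let $\mathcal S_\eta$ be the set of $r_0\in\mathcal X$ for which all steps are regular and $\sup_k\|r_k-1\|_{C^1}\le\eta$. If $\eta$ is small enough, then
$$\|\tilde r_0-r_0\|\le\sqrt2\,\|\Pi(\tilde r_0-r_0)\|\qquad\text{for all } r_0,\tilde r_0\in\mathcal S_\eta .$$

Thus, above the threshold, the data whose orbits stay near the target lie on a Lipschitz graph over a finite-dimensional space. In particular they form a nowhere dense set.

### 2.3 Global convergence

**Theorem 2.2.** Assume $f'''\le0$. For every $\alpha>0$ and $r_0\in\mathcal X$ there is $s_0>0$ such that, for $0<s\le s_0$, the iteration converges and
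$$\|r_k-1\|_\ell\le C_\ell\,e^{-cks}\qquad\text{for all } k,\ell\ge0.$$
The constants $c>0$ and $C_\ell$ do not depend on $s$.

The condition $f'''\le0$ holds for all four divergences used in [10].

### 2.4 Discretization error

For a small penalty the admissible step size can be found exactly, for every $f$. Define
$$\kappa(r_0)=\max_{x\in\mathbb T^m}\ r_0(x)f''(r_0(x)).$$
Since $r_0$ takes the value $1$, we have $\kappa(r_0)\ge f''(1)$.

**Theorem 2.3.** Let $r_0\in\mathcal X$, and let $\theta>0$ satisfy $\theta\kappa(r_0)\le2$.

(i) For every $t_*>0$ there is $\alpha_0>0$ such that, if $\alpha\le\alpha_0$ and $s\le\theta\alpha$, the steps up to time $t_*$ are regular and
$$\max_{ks\le t_*}\|r_k-\rho_{ks}\|_\ell\le C_\ell\,\alpha\qquad\text{for every }\ell.$$

(ii) Suppose also that $\theta f''(1)<2$, as is the case when $\theta\kappa(r_0)<2$. Then there is $\alpha_0>0$ such that, if $\alpha\le\alpha_0$ and $s\le\theta\alpha$, the iteration converges and
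$$\|r_k-\rho_{ks}\|_\ell\le C_\ell\,\alpha\,e^{-c_\ell ks}\qquad\text{for all }k,\ell\ge0 .$$

The constants $C_\ell$ and $c_\ell>0$ do not depend on $s$ or $\alpha$.

With $\alpha$ proportional to $s$, this gives an $O(s)$ error in every Sobolev norm, and in case (ii) the error is uniform in time. The constant $2$ cannot be increased.

**Theorem 2.4.** Let $\theta>0$, $\alpha_n\downarrow0$ and $s_n=\theta\alpha_n$. The open set $\mathcal U=\{r_0\in\mathcal X:\theta\kappa(r_0)>2\}$ contains a dense $G_\delta$ subset on which, for every $\beta\in(0,1)$,
$$\limsup_{n\to\infty}\ \max_k\|r_k\|_{C^\beta}=\infty,\qquad \limsup_{n\to\infty}\ \alpha_n^{-\beta}\max_k\|r_k-\rho_{ks_n}\|_\infty=\infty .$$
Here $r_k$ is computed with $(s_n,\alpha_n)$, and the maxima run over those $k\le\alpha_n^{-1/2}$ for which the first $k$ steps are regular.

The failure therefore occurs at times $ks_n$ tending to zero, and it occurs even when the condition is violated only on a small open set.

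### 2.5 A one-step energy inequality

The convergence results rest on the following estimate. Its last term changes sign at the threshold.

**Lemma 2.2.** For every $M\ge1$ there is $\epsilon_0>0$ with the following property. Let $r\in\mathcal X$ and $\sigma=\|r-1\|_{\ell_0}$, and assume
$$M^{-1}\le r\le M,\qquad \sigma\le M,\qquad s\le M\min(1,\alpha),\qquad s\sigma\le\epsilon_0 .$$
Then the step $r\mapsto r^+$ is regular. For even $\ell=2j\ge\ell_0$, put $g=L^jr$, $W=Bg$ and $a=Rf''(R)$, where $R=Br$. Then
$$\|r^+-1\|_\ell^2\le(1+Cs\sigma)\|r-1\|_\ell^2-s\int a|\nabla W|^2-s\int a\,(2\alpha-sa)(LW)^2, \tag{5}$$
where $C$ depends only on $M,\ell,m,p,f$.

## 3 A step size rule for implicit generative modeling

The theorems suggest the following form of the inner loop of UnifiGem.

- Choose $s$ and $\alpha$ with $s\,\kappa(r_0)<2\alpha$.
- Fit $R_k$ by minimizing (2), and move the particles by $T_k$.
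- Repeat with the same $s$ and $\alpha$.

If $\alpha$ is small enough, then $O(\log(1/\varepsilon))$ steps reach accuracy $\varepsilon$ in any given Sobolev norm. Neither parameter has to shrink with $\varepsilon$.

For the divergences considered in [10], the two thresholds are as follows.

| Divergence | $f''(z)$ | Target is locally attracting | Flow is approximated as $\alpha\to0$ |
|---|---|---|---|
| Pearson $\chi^2$ | $2$ | $s\le\alpha$ | $s\le\alpha/\max r_0$ |
| KL | $1/z$ | $s\le2\alpha$ | $s\le2\alpha$ |
| JS | $1/(z(1+z))$ | $s\le4\alpha$ | $s\le2\alpha(1+\min r_0)$ |
| logD | $1/(1+z)$ | $s\le4\alpha$ | $s\le2\alpha(1+1/\max r_0)$ |

For KL and logD, the choice $s\le 2\alpha$ meets both thresholds without any knowledge of $r_0$. For Pearson's divergence the required penalty grows with the largest initial ratio.

## 4 Related works

The penalty in (2) was derived in [10] from noise injection, following Roth et al. [19]. Mescheder et al. [17] proved local convergence of gradient-penalized GAN training in a finite-dimensional parameter space.

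Explicit Euler schemes in Wasserstein space converge for dissipative vector fields [3], but Xu and Li [24, 25] show that this theory does not cover the KL flow. They recover a convergent method by regularizing the functional, so that the iteration minimizes the regularized functional. The samplers of [13, 21] use a regularized score as a substitute for the score at the next step. This is close in spirit to the reading of (4) as an implicit method, but their bounds contain a bias that depends on the step size.

Sobolev descent [18] penalizes the gradient of a kernel witness under the current distribution. Tian et al. [23] prove discrete-time bounds for it, and Chen et al. [4] do so for a de-regularized MMD flow. These results hold on $\mathbb R^m$ and come with particle implementations. They assume source conditions along the trajectory, and their iteration counts are polynomial in $1/\varepsilon$. In our more restrictive geometry there is no assumption on the trajectory, the count is logarithmic, and the stability threshold is exact.

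In continuous time, Chewi et al. [5] obtain exponential convergence using the kernel of $(-L)^{-1}$. Global exponential convergence of the Coulomb flow on the torus is proved in [2, 6]. The continuous-time step in our proof of Theorem 2.2 follows the same pattern of a maximum principle followed by higher-order estimates, together with the logarithmic bound of [1]. Stéphanovitch and Aamari [20] show that smoothing both densities at one fixed scale rules out a uniform exponential rate, and that averaging over scales restores it locally. The operator $B=\int_0^\infty e^{-t}e^{\alpha tL}dt$ is also an average over scales. For constant $p$ and quadratic $f$, the continuous-time version of (3) is the Brinkman model, whose limit as $\alpha\to0$ is studied in [7] and the references there.

The idea of stabilizing an explicit step with a resolvent, and the factor one half in the amount required, are classical for Eulerian schemes [8, 9]. Those schemes add an increment to the unknown, whereas (3) composes it with a map. We know of no earlier sharp stability condition for such a pushforward iteration.

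## 5 Conclusion and future work

The gradient penalty of [10] makes the forward Euler iteration a convergent and unbiased method, and the amount needed is proportional to the step size with an explicit optimal constant.

Our results have three limits. They concern the exact minimizer of (2), so they do not cover sampling error or the smoothing that a neural network provides when $\alpha=0$. They use compactness of the torus, and the constants other than the thresholds may depend on the dimension. Finally, Theorem 2.4 does not exclude convergence in a weak topology above the threshold. We also make no claim that $X_\infty$ is the optimal transport map, since flow maps need not be optimal [16]. Extending (5) to $\mathbb R^m$ and to estimated ratios would be natural next steps.

## Appendix

Constants $c,C>0$ may depend on $m,p,f$, the Sobolev index and the bounds named in the statement being proved. They do not depend on $s$ or $\alpha$ unless that parameter is declared fixed. Elliptic estimates are taken from [12].

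### A.1 Preliminaries and proof of Lemma 2.1

The loss (2) is strictly convex and coercive on $H^1$, and its Euler–Lagrange equation is $R-\alpha LR=r$. The pointwise bounds follow from the maximum principle. The norm bounds hold because $B$ multiplies the $i$th eigenfunction by $(1+\alpha\lambda_i)^{-1}$. This proves Lemma 2.1. ∎

We use the Gagliardo–Nirenberg and Moser inequalities [22, Chapter 13, §3]. Let $\ell>m/2$ be an integer, $\sum_i|\gamma_i|\le\ell$ and $t_i=|\gamma_i|/\ell$. Then
$$\Big\|\prod_i\partial^{\gamma_i}\phi_i\Big\|\le C\prod_i\|\phi_i\|_\infty^{1-t_i}\|\phi_i\|_{H^\ell}^{t_i}\le C\sum_i\|\phi_i\|_{H^\ell}\prod_{i'\ne i}\|\phi_{i'}\|_\infty. \tag{A1}$$
If $\phi$ and the constant $\phi_*$ take values in a fixed compact convex set on which $\Phi$ is smooth, then
$$\begin{aligned}\|\Phi(x,\phi)\psi\|_{H^\ell}&\le C\big(\|\psi\|_{H^\ell}+\|\psi\|_\infty\|\phi-\phi_*\|_{H^\ell}\big),\\ \|\Phi(\phi)-\Phi(\phi_*)\|_{H^\ell}&\le C\|\phi-\phi_*\|_{H^\ell}.\end{aligned} \tag{A2}$$

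For one step of (3), write
$$h=f'(R),\qquad Z=s(\nabla h,\nabla^2h),\qquad J=\det(\nabla T)\,\frac{p\circ T}{p},\qquad G=r^+\circ T .$$
If $\|Z\|_\infty\le\frac12$, the step is regular, $G=r/J$, and $\int\phi=\int J\,\phi\circ T$ for every $\phi$. Taylor expansion gives $1/J=1+sLh+Q(x,Z)$, where $Q$ is smooth and vanishes to second order at $Z=0$. Hence
$$G=r+s\,rf''(R)LR+s\,rf'''(R)|\nabla R|^2+rQ(x,Z). \tag{A3}$$

Next, $(\nabla\phi)\circ T=(\nabla T)^{-1}\nabla(\phi\circ T)$. The matrix $(\nabla T)^{-1}$ differs from the identity by a smooth function of $Z$ that vanishes at $Z=0$. Similarly, a coefficient of $L^j$ evaluated at $T(x)$ differs from its value at $x$ by a smooth function of $(x,Z)$ that vanishes at $Z=0$. So, for $\ell=2j$, the difference $(L^jr^+)\circ T-L^jG$ is a finite sum of terms
$$\Phi(x,Z)\,\partial^{\gamma_0}G\prod_{i=1}^n\partial^{\gamma_i}Z,\qquad n\ge1,\quad|\gamma_0|\ge1,\quad\sum_{i=0}^n|\gamma_i|\le\ell . \tag{A4}$$
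Here $\Phi$ is smooth, and each factor $\partial^{\gamma_i}Z$ stands for a derivative of one component of $Z$.

### A.2 Proof of Lemma 2.2

Note that $\|g\|=\|r-1\|_\ell$, $\|\nabla W\|=\|R-1\|_{\ell+1}$ and $\|LW\|=\|R-1\|_{\ell+2}$. Put $Y=\|g\|+\|\nabla W\|$. Lemma 2.1 and the assumption on $s$ give
$$sY+s\|LW\|\le C\|g\|. \tag{A5}$$
By Sobolev embedding, $\|r-1\|_{C^3}+\|R-1\|_{C^3}\le C\sigma$, so $\|Z\|_{C^1}\le Cs\sigma$. Choose $\epsilon_0$ so that $\|Z\|_\infty\le\frac12$ and $\frac12\le J\le2$. Then the step is regular, and by (A2) and (A5),
$$\|J-1\|_{C^1}\le Cs\sigma,\quad\|\nabla G\|_\infty\le C\sigma,\quad\|Z\|_{H^{\ell-1}}\le CsY,\quad\|Z\|_{H^\ell}\le C\|g\|. \tag{A6}$$

Since $r=R-\alpha LR$, equation (A3) becomes
$$G=r+saLR-s\alpha f''(R)(LR)^2+s\,rf'''(R)|\nabla R|^2+rQ .$$
By (A1) and (A2), the $H^\ell$ norms of the last three terms are at most, respectively,
$$Cs\alpha\big(\sigma\|LW\|+\|LR\|_\infty^2\|g\|\big),\qquad Cs\big(\sigma\|\nabla W\|+\sigma^2\|g\|\big),\qquad C\|Z\|_\infty\big(\|Z\|_{H^\ell}+\|g\|\big).$$
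Each is at most $Cs\sigma Y$. For the first we use $\alpha\|LW\|\le\|g\|$, $\alpha\|LR\|_\infty\le M$ and $\|LR\|_\infty\le C\sigma$.

Every term of $L^j(aLR)-aLW$ contains a derivative of $a$. So (A1) at order $\ell-1$ gives
$$\|L^j(aLR)-aLW\|\le C\big(\|\nabla a\|_\infty\|LR\|_{H^{\ell-1}}+\|LR\|_\infty\|\nabla a\|_{H^{\ell-1}}\big)\le C\sigma Y .$$
Therefore $\|L^jG-g-saLW\|\le Cs\sigma Y$. In particular, $\|\nabla G\|_{H^{\ell-1}}\le C\|L^jG\|\le C\|g\|$.

Now apply (A1) at order $\ell-1$ to the terms (A4), with $\nabla G$ as one factor. With (A6), this yields
$$\|(L^jr^+)\circ T-L^jG\|\le C\big(\|Z\|_\infty\|\nabla G\|_{H^{\ell-1}}+\|\nabla G\|_\infty\|Z\|_{H^{\ell-1}}\big)\le Cs\sigma Y .$$
Changing variables and using (A5), we obtain
$$\|L^jr^+\|^2=\int J\,\big((L^jr^+)\circ T\big)^2\le\|g+saLW\|^2+Cs\sigma Y\|g\|.$$

Finally, substitute $g=W-\alpha LW$ in the cross term and integrate by parts:
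$$\|g+saLW\|^2=\|g\|^2-2s\int a|\nabla W|^2-2s\int W\,\nabla a\cdot\nabla W-s\int a(2\alpha-sa)(LW)^2 .$$
The third term on the right is at most $Cs\sigma\|g\|\|\nabla W\|$. Since $a\ge c$, Young's inequality bounds this type of term by $s\int a|\nabla W|^2+Cs\sigma^2\|g\|^2$. As $\sigma\le M$, (5) follows. ∎

### A.3 Proof of Proposition 2.1

We have $X_{k+1}=X_k-s\nabla h_k(X_k)$, and $\sum_k\|\nabla h_k\|_{C^i}<\infty$ for every $i$. In particular, $X_k$ converges uniformly. Suppose that the derivatives of $X_k$ of orders $1,\dots,i-1$ are bounded uniformly in $k$. The chain rule gives
$$\|\nabla^iX_{k+1}-\nabla^iX_k\|_\infty\le C\|\nabla h_k\|_{C^i}\big(1+\|\nabla^iX_k\|_\infty\big).$$
By Gronwall's inequality and induction on $i$, the maps $X_k$ converge in $C^\infty$.

Passing to the limit in $\det\nabla X_k=r_0p/\big((r_kp)\circ X_k\big)$ gives $\det\nabla X_\infty=r_0p/(p\circ X_\infty)>0$. Thus $X_\infty$ is a local diffeomorphism homotopic to the identity, hence a diffeomorphism, and it pushes $\mu$ to $\nu$. ∎

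### A.4 Proof of Theorem 2.1

We first prove a version of (i) that is uniform in the parameters.

**Lemma A.1.** Let $\theta f''(1)<2$ and $\bar\alpha>0$. There are $\eta,c>0$ such that, if $\alpha\le\bar\alpha$, $s\le\theta\alpha$ and $\|r_0-1\|_{\ell_0}\le\eta$, then all steps are regular and
$$\|r_k-1\|_\ell\le C_\ell e^{-cks}\|r_0-1\|_\ell\qquad\text{for all even }\ell\ge\ell_0 .$$

*Proof.* Put $\sigma_k=\|r_k-1\|_{\ell_0}$. If $\sigma_k\le\eta$ and $\eta$ is small, then Lemma 2.2 applies, $a\ge c$ and $2\alpha-sa\ge c\alpha$. Expanding $g$ in eigenfunctions, with coefficients $\hat g_i$, gives
$$\|\nabla W\|^2+\alpha\|LW\|^2=\sum_{i\ge1}\frac{\lambda_i}{1+\alpha\lambda_i}\,\hat g_i^2\ge\frac{\lambda_1}{1+\bar\alpha\lambda_1}\|g\|^2 .$$
So (5) gives $\|r_{k+1}-1\|_\ell^2\le(1+C_\ell s\sigma_k-4cs)\|r_k-1\|_\ell^2$, with $c$ independent of $\ell$. Take $\eta\le2c/C_{\ell_0}$. By induction, $\sigma_k\le e^{-cks}\sigma_0$. Hence $\sum_ks\sigma_k\le C$, and the bound follows for every $\ell$. ∎

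*Proof of (i).* Here $s$ and $\alpha$ are fixed. Lemma A.1 covers the strict inequality, so let $sf''(1)=2\alpha$. Put $u_k=r_k-1$.

For small $\sigma_k$ we have $|2\alpha-sa|\le C\sigma_k$, $\|LW\|\le C\|g\|$ and $\|\nabla W\|\ge c\|u_k\|_{\ell-1}$. Thus (5) gives
$$\|u_{k+1}\|_\ell^2\le(1+C_\ell\sigma_k)\|u_k\|_\ell^2-c\|u_k\|_{\ell-1}^2 . \tag{A7}$$
As long as $\|u_k\|_{\ell_0+4}\le1$, interpolation gives $\|u_k\|_{\ell_0-1}^2\ge\sigma_k^{5/2}$. For small $\sigma_k$, (A7) with $\ell=\ell_0$ then gives $\sigma_{k+1}^2\le\sigma_k^2(1-c\sigma_k^{1/2})$, and so
$$\sigma_{k+1}^{1/2}\le\sigma_k^{1/2}-c\,\sigma_k .$$
Hence $\sum_k\sigma_k\le C\sigma_0^{1/2}$ and $\sigma_k=O(k^{-2})$. By (A7), $\|u_k\|_\ell\le\exp(C_\ell\sigma_0^{1/2})\|u_0\|_\ell$.

If $\|u_0\|_{\ell_0+4}$ is small, the condition $\|u_k\|_{\ell_0+4}\le1$ therefore persists for all $k$. Interpolating between $\sigma_k$ and the bounded higher norms gives $\|u_k\|_\ell=O(k^{-3/2})$ for every $\ell$.

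*Proof of (ii).* Again $s$ and $\alpha$ are fixed. Let $r,\tilde r$ be the $k$th iterates of two elements of $\mathcal S_\eta$, and put $w=\tilde r-r$. Elliptic estimates give
$$\|R-1\|_{C^2}+\|\tilde R-1\|_{C^2}\le C\eta,\qquad\|\tilde R-R\|_{H^2}\le C\|w\|.$$
By (A3), $G$ is a smooth pointwise function of $(x,r,R,\nabla R,\nabla^2R)$. The mean value theorem gives $\|\tilde G-G-\mathsf Aw\|\le C\eta\|w\|$. Also, $\|\tilde r^+\circ T-\tilde r^+\circ\tilde T\|\le C\eta\|T-\tilde T\|\le C\eta\|w\|$. Therefore
$$\|w^+\circ T-\mathsf Aw\|\le C\eta\|w\|.$$
Since $|J-1|+|T-\mathbf I|\le C\eta$, a change of variables gives
$$\|w^+\|^2=\|\mathsf Aw\|^2+O(\eta\|w\|^2),\qquad\langle w^+,\phi\rangle=\langle\mathsf Aw,\phi\rangle+O(\eta\|w\|)$$
for each of the finitely many eigenfunctions $\phi$ that span the range of $\Pi$.

On that range the numbers (4) have modulus at most $1$. On the other nonconstant eigenfunctions they have modulus at least some $\Gamma>1$. Put $x=\|\Pi w\|^2$ and $y=\|w\|^2-x$. Since $w$ has mean zero,
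$$x^+\le x+C\eta(x+y),\qquad y^+\ge\Gamma^2y-C\eta(x+y).$$
Choose $\eta$ with $4C\eta<\Gamma^2-1$. If $y>x$, then $y^+\ge(\Gamma^2-2C\eta)y>(1+2C\eta)y\ge x^+$. The inequality $y>x$ then persists and $y$ grows geometrically, which contradicts the definition of $\mathcal S_\eta$. Hence $y\le x$ at $k=0$. ∎

### A.5 Proof of Theorem 2.3

Write $\mathcal F_\alpha(r)=\operatorname{div}_p(r\nabla f'(Br))$ and $\mathcal F_0(r)=LP(r)$. Let $\bar r_t$ be the piecewise linear interpolation in time with $\bar r_{ks}=r_k$.

**Lemma A.2.** For every $\ell\ge0$ there is an even $\ell^*\ge\ell+\ell_0$ with the following property. Suppose $r_k$ satisfies the assumptions of Lemma 2.2, and $b_k:=\|r_k-1\|_{\ell^*}\le M'$. Then, for $ks<t<(k+1)s$, we have $\bar r_t\ge1/(2M)$ and
$$\|\bar r_t-r_k\|_{C^{\ell+2}}+\|\partial_t\bar r-\mathcal F_\alpha(\bar r)\|_\ell\le Csb_k,\qquad\|\partial_t\bar r-\mathcal F_0(\bar r)\|_\ell\le C\alpha b_k .$$

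*Proof.* The lower bound follows from $J\le2$. For $0\le\tau\le s$, let $q$ be the Lebesgue density of $(\mathbf I-\tau\nabla h_k)_\#(r_k\nu)$, and let $V=\nabla h_k\circ(\mathbf I-\tau\nabla h_k)^{-1}$. Differentiating against a test function gives
$$\partial_\tau q=\nabla\cdot(qV),\qquad\partial_\tau^2q=\sum_{i,j}\partial_i\partial_j(qV_iV_j).$$
Put $\ell'=\ell+\ell_0$. Since $\|Z\|_\infty\le\frac12$, taking $\ell^*$ large enough gives $\|q\|_{C^{\ell'+4}}\le C$ and $\|V\|_{C^{\ell'+4}}\le Cb_k$. By Taylor's formula,
$$r_{k+1}=r_k+s\mathcal F_\alpha(r_k)+O(s^2b_k),\qquad\mathcal F_\alpha(r_k)=O(b_k)\qquad\text{in }C^{\ell'+2}.$$
On bounded sets of functions with a positive lower bound, $\mathcal F_\alpha$ is Lipschitz from $H^{\ell'+2}$ to $H^{\ell'}$, uniformly in $\alpha\ge0$. Moreover,
$$\|\mathcal F_\alpha(r_k)-\mathcal F_0(r_k)\|_{\ell'}\le C\|Br_k-r_k\|_{\ell'+2}\le C\alpha\|r_k-1\|_{\ell'+4}.$$
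These estimates and $s\le M\alpha$ give the result. ∎

**Lemma A.3.** Let $\ell\ge0$ be even. Suppose $\bar r_\tau\ge1/M$ and $\|\bar r_\tau\|_{C^{\ell+1}}\le M$ for $\tau\le t$, and put $\mathcal E=\partial_t\bar r-\mathcal F_0(\bar r)$. Then
$$\|\bar r_t-\rho_t\|_\ell^2\le C\int_0^te^{-c(t-\tau)}\|\mathcal E_\tau\|_\ell^2\,d\tau,$$
with $c,C$ independent of $t$.

*Proof.* The difference $w=\bar r-\rho$ has mean zero and solves $\partial_tw=L(bw)+\mathcal E$. The coefficient $b=\int_0^1P'(\rho+\xi w)\,d\xi$ is bounded in $C^{\ell+1}$ and satisfies $b\ge c$. Testing against $(-L)^{-1}w$ and against $L^\ell w$ gives
$$\tfrac12\tfrac{d}{dt}\|w\|_{-1}^2\le-c\|w\|^2+\|\mathcal E\|_{-1}\|w\|_{-1},$$
$$\tfrac12\tfrac{d}{dt}\|w\|_\ell^2\le-c\|w\|_{\ell+1}^2+C\|w\|_{\ell+1}\|w\|_\ell+\|\mathcal E\|_\ell\|w\|_\ell .$$
By interpolation, if $C_1$ is large then $H=\|w\|_\ell^2+C_1\|w\|_{-1}^2$ satisfies $H'\le-cH+C\|\mathcal E\|_\ell^2$. Since $H(0)=0$, the bound follows. ∎

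*Proof of (i).* Let $\ell_1=\ell_0^*$. Fix $\eta_1\le1$ so small that $\|r-\rho_t\|_{\ell_1}\le\eta_1$ implies $r\ge\frac12\min r_0$. Suppose that $(K+1)s\le t_*$, that the first $K$ steps are regular, and that
$$\|r_k-\rho_{ks}\|_{\ell_1}\le\eta_1\qquad\text{for }k\le K. \tag{A8}$$
This holds for $K=0$. For small $\alpha$, Lemma 2.2 applies to $r_0,\dots,r_K$ with a fixed $M$, so the next step is regular.

Lemmas A.2 and A.3 with $\ell=\ell_0$ give $\|r_k-\rho_{ks}\|_\infty\le C\alpha$ for $k\le K$. Also, $\|R_k-r_k\|_\infty=\alpha\|LR_k\|_\infty\le C\alpha$. Since $\rho_t$ takes values in the range of $r_0$, we get $a_k\le\kappa(r_0)+C\alpha$, and so
$$sa_k\le2\alpha+C\alpha^2 .$$
The last term of (5) is therefore at most $Cs\alpha^2\|LW\|^2\le Cs\|g\|^2$. Hence
$$\|r_k-1\|_\ell\le e^{C_\ell t_*}\|r_0-1\|_\ell\qquad\text{for }k\le K+1\text{ and all even }\ell\ge\ell_0 .$$
Lemmas A.2 and A.3 now apply with any even $\ell$. They give $\|r_k-\rho_{ks}\|_\ell\le C_\ell\alpha$ for $k\le K+1$, with constants independent of $K$. If $C_{\ell_1}\alpha\le\eta_1$, then (A8) holds for $K+1$, and the induction is complete.

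*Proof of (ii).* Take $\eta$ from Lemma A.1 with $\bar\alpha=1$. Choose $t_*\ge1$ so that $\|\rho_t-1\|_{\ell_0}\le\eta/2$ for $t\ge t_*-1$. By (i), for small $\alpha$ the iterate of index $\lfloor t_*/s\rfloor$ satisfies the assumption of Lemma A.1. Hence all steps are regular and $\|r_k-1\|_\ell\le C_\ell e^{-cks}$ for all $k$. Lemma A.2 gives $\|\mathcal E_t\|_\ell\le C\alpha e^{-ct}$, and Lemma A.3 gives the stated error bound. ∎

### A.6 Proof of Theorem 2.2

In this subsection $\alpha$ is fixed, and constants may depend on $\alpha$ and $r_0$.

**Lemma A.4.** If $f'''\le0$, the equation $\partial_t\varrho=\mathcal F_\alpha(\varrho)$ with $\varrho_0=r_0$ has a global smooth positive solution, and $\varrho_t\to1$ in $C^\infty$.

*Proof. Step 1: local existence.* For small $s$ we have $sa\le2\alpha$. By (5) and (A6), the iterates then stay positive and bounded in every $H^\ell$ up to a time $t_0>0$. This time depends only on upper bounds for $\|r_0-1\|_{\ell_0}$ and $1/\min r_0$. Lemma A.2 and the Arzelà–Ascoli theorem give a smooth solution on $[0,t_0]$. It can be continued as long as these two quantities stay bounded.

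*Step 2: pointwise bounds.* Put $u=\varrho-1$, $R=B\varrho$ and $h=f'(R)$. Along the characteristics $\dot x=-\nabla h$,
$$\dot\varrho=\varrho Lh=\varrho\Big(\frac{f''(R)}{\alpha}(R-\varrho)+f'''(R)|\nabla R|^2\Big). \tag{A9}$$
At a spatial maximum of $\varrho$ the right side is nonpositive, so $\varrho\le\max r_0$. The $W^{2,q}$ estimates then bound $R$ in $C^{1,1/2}$ and give
$$\|R-1\|_{C^1}+\|\Delta R\|_\infty\le C\|u\|_\infty .$$
The heat kernel of $L$ is positive, $B=\int_0^\infty e^{-t}e^{\alpha tL}dt$ and $\int\varrho=1$. Hence $R\ge c>0$. It follows that $|Lh|\le C$, and so $\min\varrho_t\ge e^{-Ct}\min r_0$.

*Step 3: higher norms.* Put $\omega=\|u\|_\infty+\|R-1\|_{C^2}$. The equation reads
$$\partial_tu=\nabla h\cdot\nabla u+f''(1)LBu+\big(\varrho f''(R)-f''(1)\big)LR+\varrho f'''(R)|\nabla R|^2 .$$
Let $\ell=2j\ge\ell_0$. We have $\|R-1\|_{\ell+2}\le C\|u\|_\ell$. By (A1) and (A2), the last two terms have $H^\ell$ norm at most $C\omega\|u\|_\ell$.

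The commutator $[L^j,\nabla h\cdot\nabla]u$ is a sum of products of derivatives of $(\nabla h,\nabla^2h)$ and of $u$, of total order at most $\ell$. Its $L^2$ norm therefore has the same bound. For $g=L^ju$ we also have $\langle\nabla h\cdot\nabla g,g\rangle=-\frac12\int g^2Lh$ and $\langle LBg,g\rangle\le0$. Thus
$$\tfrac{d}{dt}\|u\|_\ell^2\le C\omega\|u\|_\ell^2 .$$

We now use the logarithmic elliptic estimate, as in [1]: if $\|\Delta\phi\|_\infty\le\epsilon$, then $\|\nabla^2\phi\|_\infty\le C\epsilon\log(e+\|\Delta\phi\|_{H^\ell}/\epsilon)$. Since $\|u\|_\infty$ is bounded, it gives $\omega\le C\|u\|_\infty^{1/2}y$, where $y=\log(e+\|u\|_\ell^2)$. So
$$y'\le C\|u\|_\infty^{1/2}\,y. \tag{A10}$$
Together with Step 2, this proves global existence.

*Step 4: decay.* The quantity $E=\langle u,Bu\rangle=\|R-1\|^2+\alpha\|\nabla R\|^2$ satisfies
$$E'=-2\int\varrho f''(R)|\nabla R|^2 .$$
Choose $t_n\to\infty$ along which $\int\varrho|\nabla R|^2\to0$, $\varrho\to r_\infty$ weakly-$*$ in $L^\infty$, and $R\to R_\infty=Br_\infty$ in $C^1$.

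Then $\nabla R_\infty=0$ a.e. on $\{r_\infty>0\}$. As $R_\infty\in H^2$, also $LR_\infty=0$ a.e. on that set. On its complement, $LR_\infty=R_\infty/\alpha\ge0$. Since $\int LR_\infty=0$, we conclude that $LR_\infty=0$, and so $R_\infty=1$. Hence $E(t)\to0$ by monotonicity. Interpolation with the $C^{1,1/2}$ bound gives $\|R-1\|_{C^1}\le CE^c\to0$.

By (A9), the function $z=1/\varrho-1$ satisfies, along characteristics,
$$\dot z=-\Big(\frac{f''(1)}{\alpha}+O(\|R-1\|_{C^1})\Big)z+O(\|R-1\|_{C^1}).$$
Thus $\varrho\to1$ uniformly. For large $t$ we then have $E'\le-c\|\nabla R\|^2\le-cE$. So $E$, $\|R-1\|_{C^1}$ and $\|u\|_\infty$ all decay exponentially. Now (A10) bounds every Sobolev norm uniformly in time, and interpolation gives convergence in $C^\infty$. ∎

*Proof of the theorem.* Take $\eta$ from Lemma A.1 with $\theta=1/f''(1)$ and $\bar\alpha=\alpha$. Choose $t_*\ge1$ so that $\|\varrho_t-1\|_{\ell_0}\le\eta/2$ for $t\ge t_*-1$. Fix $\eta_1\le\eta/2$ so small that every function within $\eta_1$ of some $\varrho_t$, in the norm $\|\cdot\|_{\ell_0}$, has a fixed positive lower bound.

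Suppose that $(K+1)s\le t_*$, that the first $K$ steps are regular, and that $\|r_k-\varrho_{ks}\|_{\ell_0}\le\eta_1$ for $k\le K$. For small $s$, Lemma 2.2 applies and $sa_k\le2\alpha$. So the next step is regular, and (5) bounds $r_k$ in every $H^\ell$ for $k\le K+1$.

Put $w=\bar r-\varrho$ and $\bar h=f'(B\bar r)$. By Lemma A.2,
$$\partial_tw=\operatorname{div}_p(w\nabla\bar h)+\operatorname{div}_p\big(\varrho\nabla(\bar h-h)\big)+O(s)\qquad\text{in }L^2 .$$
We have $\langle w,\operatorname{div}_p(w\nabla\bar h)\rangle=\frac12\int w^2L\bar h$ and $\|\bar h-h\|_{H^2}\le C\|w\|$. Gronwall's inequality gives $\|w\|\le Cs$. Interpolation with the $H^{2\ell_0}$ bound gives $\|w\|_{\ell_0}\le Cs^{1/2}$, which closes the induction for small $s$.

From the index $\lfloor t_*/s\rfloor$ onward, Lemma A.1 applies and gives the stated bound. ∎

### A.7 Proof of Theorem 2.4

Let $s=\theta\alpha$. Fix $r_*\in\mathcal U$ and an integer $i\ge1$. Define
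$$N=\lceil\alpha^{-6}\rceil,\qquad\delta=N^{-i-1},\qquad r_0=r_*+\delta\Big(\cos2\pi Nx_1-\int\cos2\pi Nx_1\Big). \tag{A11}$$
Then $r_0\to r_*$ in $C^i$ as $\alpha\to0$.

**Lemma A.5.** There is $C_0$, independent of $\beta$ and $M$, with the following property. Let $\beta\in(0,1)$ and $M>\|r_*\|_{C^\beta}+1$, and let $\alpha$ be small enough. Then for some $k\le C_0\log(1/\alpha)$, the first $k$ steps from (A11) are regular and
$$\|r_k\|_{C^\beta}>M,\qquad\|r_k\|_{C^1}\le\alpha^{-C_0}.$$

*Proof.* Put $\psi=1-\theta r_*f''(r_*)$ and $\Gamma=\|\psi\|_\infty=\theta\kappa(r_*)-1>1$. Let $K=\lceil2\log(1/\delta)/\log\Gamma\rceil$, which is of order $\log(1/\alpha)$. We follow the orbit until $k=K$, or until $\|r_k\|_{C^\beta}>M$ for the first time. The estimates (A13) and (A15) below are proved by induction and hold up to and including that last index.

*Step 1: pointwise bounds.* For $\alpha\le1$,
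$$\|Br-r\|_\infty+\sqrt\alpha\,\|\nabla Br\|_\infty+\alpha\|\nabla^2Br\|_\infty\le C\alpha^{\beta/2}\|r\|_{C^\beta}. \tag{A12}$$
To see this, let $r^\sharp$ be a mollification of $r$ at scale $\sqrt\alpha$. The maximum principle gives $\|Br-r\|_\infty\le2\|r-r^\sharp\|_\infty+\alpha\|Lr^\sharp\|_\infty$, which bounds the first term. For the other two, apply the interior Schauder estimate on the unit ball to $y\mapsto Br(x_0+\sqrt\alpha\,y)-r(x_0)$.

Suppose $\|r_k\|_{C^\beta}\le M$ and $r_k\ge\frac12\min r_*$. By (A12), $\|Z_k\|_\infty\le C\alpha^{\beta/2}$. So the step is regular and $J_k=1+O(\alpha^{\beta/2})$. Multiplying these estimates along trajectories gives
$$r_k\circ X_k=r_*+O(K\alpha^{\beta/2}),\qquad\det(\nabla X_k)\,\frac{p\circ X_k}{p}=1+O(K\alpha^{\beta/2}). \tag{A13}$$
In particular, the lower bound on $r_k$ persists.

*Step 2: one step in a high norm.* Fix an even $\ell=2j\ge\max(\ell_0,2i+2)$, and drop the index $k$. Put $g=L^jr$ and $Y=\|g\|$, and suppose $Y\ge\alpha^{-2\ell}$. Then $\|r\|_{H^\ell}\le CY$. By Lemma 2.1, interpolation and (A2),
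$$\|R\|_{H^{\ell+1}}\le C\alpha^{-1}Y^{1-1/\ell}\le C\alpha Y,\qquad\|Z\|_{H^\ell}\le CY .$$
With $A=rf''(R)$, equation (A3) reads
$$G=r+\theta A(R-r)+s\,rf'''(R)|\nabla R|^2+rQ .$$
By (A1), (A2) and (A12), the last two terms have $H^\ell$ norm at most $C\alpha^{\beta/2}Y$. Also, $\|A\|_{H^\ell}+\|G\|_{H^\ell}\le CY$ and $\|AL^jR\|\le C\alpha Y$.

In each term of $L^j(A(R-r))-AL^j(R-r)$, the factor $R-r$ carries at most $\ell-1$ derivatives. The first inequality of (A1) therefore bounds that term by $C\|R-r\|_\infty^{1/\ell}Y$. In each term (A4), the factor $Z$ carries at most $\ell-1$ derivatives, so that term is at most $C\|Z\|_\infty^{1/\ell}Y$. Altogether,
$$\|(L^jr^+)\circ T-(1-\theta A)g\|\le C\alpha^{\beta/(2\ell)}\|g\|. \tag{A14}$$

*Step 3: growth.* Put $v_k=(L^jr_k)\circ X_k$. By (A12), (A13) and (A14),
$$\|v_{k+1}-\psi v_k\|\le\epsilon\|v_k\|,\qquad\epsilon=C\alpha^{\beta/(2\ell)}.$$
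For small $\alpha$ we have $K\epsilon\le1$, and induction gives
$$\|v_k-\psi^kv_0\|\le\big((\Gamma+\epsilon)^k-\Gamma^k\big)\|v_0\|\le2K\epsilon\,\Gamma^k\|v_0\|.$$
Uniformly in $x$, we have $v_0=(-1)^j\delta(2\pi N)^\ell\big(\cos2\pi Nx_1+O(1/N)\big)$. On the ball of radius $1/K$ around a maximum point of $|\psi|$, we have $|\psi|^k\ge c\Gamma^k$ for all $k\le K$. Since $N/K\to\infty$, this gives $\|\psi^kv_0\|\ge cK^{-m/2}\Gamma^k\delta N^\ell$. As $K^{1+m/2}\epsilon\to0$, we obtain
$$cK^{-m/2}\,\Gamma^k\delta N^\ell\le\|L^jr_k\|\le C\,\Gamma^k\delta N^\ell . \tag{A15}$$
The left side is at least $cK^{-m/2}\alpha^{-3\ell}$. So the assumption $Y\ge\alpha^{-2\ell}$ of Step 2 holds at $k=0$ and persists.

*Step 4: conclusion.* Suppose $\|r_k\|_{C^\beta}\le M$ for all $k\le K$. Apply (A15) with $\ell$ and with $2\ell$, and use the Cauchy–Schwarz inequality:
$$\|r_K\|\ge\frac{\|L^jr_K\|^2}{\|L^{2j}r_K\|}\ge cK^{-m}\Gamma^K\delta\ge\frac{c}{K^m\delta}.$$
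The right side tends to infinity as $\alpha\to0$, which is a contradiction. So $\|r_k\|_{C^\beta}>M$ for some first $k\le K$. At that index, (A15) and Sobolev embedding give $\|r_k\|_{C^1}\le C\Gamma^K\delta N^\ell$. For small $\alpha$ this is at most $\alpha^{-C_0}$, with an exponent that does not depend on $\beta$ or $M$. ∎

*Proof of the theorem.* For integers $M\ge2$ and $n\ge1$, let $O_{M,n}$ be the set of $r_0\in\mathcal U$ such that, for some $k\le\alpha_n^{-1/2}$, the first $k$ steps with parameters $(s_n,\alpha_n)$ are regular and
$$\|r_k\|_{C^{1/M}}>M,\qquad\|r_k-r_0\|_\infty>\alpha_n^{1/M}.$$
This set is open, because regularity is an open condition and a regular step depends continuously on the data in $C^\infty$.

We claim that $\bigcup_{n\ge M}O_{M,n}$ is dense in $\mathcal U$. Given $r_*$ and $i$, choose $\beta\le1/M$ with $C_0\beta/(1-\beta)<1/M$. Apply Lemma A.5 with $\alpha=\alpha_n$, $n$ large, and a sufficiently large bound in place of $M$. It gives an index $k$ with $\|r_k\|_{C^{1/M}}>M$ and $\|r_k-r_0\|_{C^\beta}\ge1$. By interpolation,
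$$1\le C\|r_k-r_0\|_\infty^{1-\beta}\,\alpha_n^{-C_0\beta}.$$
So the density (A11) belongs to $O_{M,n}$ for large $n$. Since $r_*$ and $i$ are arbitrary, the claim follows.

By Baire's theorem, $\bigcap_M\bigcup_{n\ge M}O_{M,n}$ is a dense $G_\delta$ subset of $\mathcal U$. Let $r_0$ belong to it. For $k\le\alpha_n^{-1/2}$, the smoothness of $\rho$ gives $\|\rho_{ks_n}-r_0\|_\infty\le C\alpha_n^{1/2}$. Letting $M\to\infty$ yields both conclusions for every $\beta\in(0,1)$. ∎

## References

[1] J. T. Beale, T. Kato, and A. Majda. Remarks on the breakdown of smooth solutions for the 3-D Euler equations. *Comm. Math. Phys.*, 94:61–66, 1984.

[2] S. Boufadène and F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. *SIAM J. Math. Anal.*, 2025.

[3] G. Cavagnari, G. Savaré, and G. E. Sodini. Dissipative probability vector fields and generation of evolution semigroups in Wasserstein spaces. *Probab. Theory Related Fields*, 185, 2023.

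[4] Z. Chen, A. Mustafi, P. Glaser, A. Korba, A. Gretton, and B. K. Sriperumbudur. (De)-regularized maximum mean discrepancy gradient flow. arXiv:2409.14980, 2024.

[5] S. Chewi, T. Le Gouic, C. Lu, T. Maunu, and P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. In *NeurIPS*, 2020.

[6] L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

[7] N. David, M. Jacobs, and I. Kim. On the singular limit of Brinkman's law to Darcy's law. arXiv:2503.18870, 2025.

[8] J. Douglas and T. Dupont. Alternating-direction Galerkin methods on rectangles. In *Numerical Solution of Partial Differential Equations II*. Academic Press, 1971.

[9] L. Duchemin and J. Eggers. The explicit–implicit–null method: removing the numerical instability of PDEs. *J. Comput. Phys.*, 263:37–52, 2014.

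[10] Y. Gao, J. Huang, Y. Jiao, and J. Liu. Learning implicit generative models with theoretical guarantees. arXiv:2002.02862, 2020.

[11] Y. Gao, Y. Jiao, Y. Wang, Y. Wang, C. Yang, and S. Zhang. Deep generative learning via variational gradient flow. In *ICML*, 2019.

[12] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[13] F. Han, S. Osher, and W. Li. Convergence of noise-free sampling algorithms with regularized Wasserstein proximals. arXiv:2409.01567, 2024.

[14] R. Johnson and T. Zhang. Composite functional gradient learning of generative adversarial models. In *ICML*, 2018.

[15] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

[16] H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 133, 2022.

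[17] L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? In *ICML*, 2018.

[18] Y. Mroueh, T. Sercu, and A. Raj. Sobolev descent. In *AISTATS*, 2019.

[19] K. Roth, A. Lucchi, S. Nowozin, and T. Hofmann. Stabilizing training of generative adversarial networks through regularization. In *NIPS*, 2017.

[20] A. Stéphanovitch and E. Aamari. Convergence rates for generative drifting flows: fixed-scale obstructions and multihead acceleration. arXiv:2609.15193, 2026.

[21] H. Y. Tan, S. Osher, and W. Li. Noise-free sampling algorithms via regularized Wasserstein proximals. arXiv:2308.14945, 2023.

[22] M. E. Taylor. *Partial Differential Equations III: Nonlinear Equations*. Springer, 2011.

[23] C. Tian, B. K. Sriperumbudur, A. Gretton, and Z. Chen. Sobolev regularized MMD gradient flow. arXiv:2605.11884, 2026.

[24] Y. Xu and Q. Li. Forward-Euler time-discretization for Wasserstein gradient flows can be wrong. arXiv:2406.08209, 2024.

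[25] Y. Xu and Q. Li. Forward Euler for Wasserstein gradient flows: breakdown and regularization. arXiv:2509.13260, 2025.
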